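# Divergence of the weak error series for nested Multilevel Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complexity analysis of the weighted Multilevel estimator (ML2R) assumes that the coefficients of the weak error expansion grow at most geometrically. We ask whether this is true in the nested simulation of a loss probability. For a Gaussian scenario and an additive inner noise, it is true uniformly in the threshold if and only if the noise is Gaussian. For a bounded noise, the series diverges at every threshold but at most one, at a rate set by the smallest complex zero of the Laplace transform. The usual calibration then misses the prescribed accuracy, and we give a corrected one. For lognormal inner samples with log-variance $s^2$, the exponent of the cost changes: the logarithm $\log M$ of the root must be replaced by $\log M+s^2$, and no calibration does better.

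*Keywords:* Nested Monte Carlo; Weighted Multilevel Monte Carlo; Weak error expansion; Cumulants; Divergent series.

*MSC 2020:* primary 65C05; secondary 41A60, 60E10.

## 1 Introduction

Nested simulation computes $\mathbf P(\mathbf E[F(Y,Z)|Y]>a)$ by replacing the conditional expectation with an average of $K=1/h$ inner samples. Let $Y_h$ be the resulting indicator and $Y_0$ the exact one. The first term of the bias was identified by Gordy and Juneja [GJ10]. Giorgi, Lemaire and Pagès [GLP18] gave the expansion at any order,
$$\mathbf E[Y_h]=\mathbf E[Y_0]+\sum_{r=1}^{n-1}c_rh^r+O(h^n),\tag{WE}$$
and expressed the $c_r$ through the cumulants of the inner noise.

These higher orders are used by the ML2R estimator of Lemaire and Pagès [LP17], a weighted version of the Multilevel estimator of Giles [Gi08]. It combines $R$ levels whose sizes increase by a factor $M$. For a small Root Mean Square Error (RMSE) $\varepsilon$, the usual calibration (see [LP17, GLP17]) keeps the first level fixed and takes
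$$R(\varepsilon)=\sqrt{2\log(1/\varepsilon)/\log M}+O(1).\tag{1}$$
For an indicator payoff, the cost is then of order
$$\varepsilon^{-2}\exp\Big(\tfrac12\sqrt{2\log M\,\log(1/\varepsilon)}\Big).\tag{2}$$

Since $R(\varepsilon)\to\infty$, an expansion at each fixed order does not justify (1). One has to know how $c_r$ depends on $r$. The analysis assumes that $|c_r|^{1/r}$ has a finite limit, and in particular that
$$\limsup_{r\to\infty}|c_r|^{1/r}<+\infty.\tag{G}$$
This assumption is carried over to nested simulation in [GLP18] and, more recently, in [BCLPT25]. The lack of estimates on high order coefficients had been pointed out in [Pa07] for the Euler scheme. To our knowledge, it has not been asked whether nested simulation satisfies (G).

We answer this question in the simplest nested model, $F(Y,Z)=Y+Z$ with $Y$ Gaussian. There, (G) holds uniformly in the threshold only if $Z$ is Gaussian (Proposition 4.1). For a class of noises containing all bounded ones, and for every threshold with at most one exception,
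$$\limsup_{r\to\infty}\big(|c_r|/\sqrt{r!}\big)^{1/r}=1/\rho,$$
where $\rho$ is the radius of convergence of the cumulant series (Proposition 4.2). Without exponential moments, (G) fails at almost every threshold (Proposition 4.3).

This affects the estimator itself: when (G) fails, the depth (1) produces a bias which is not $O(\varepsilon)$ (Proposition 5.2). We give a calibration whose assumptions bear on the model and not on the $c_r$ (Proposition 5.1). For a bounded noise, it adds a term in $\log\log(1/\varepsilon)$ to (1), with an optimal coefficient. For a lognormal noise with log-variance $s^2$, we prove that the least cost of ML2R over all calibrations valid on an interval of thresholds is
$$\varepsilon^{-2}\exp\Big(\big(\tfrac12+o(1)\big)\sqrt{2(\log M+s^2)\log(1/\varepsilon)}\Big)\tag{3}$$
(Proposition 6.3). Hence (2) is out of reach in that case.

Our lower bounds concern the additive model and the ML2R estimator. They do not apply to adaptive inner sampling, which has cost $O(\varepsilon^{-2}\log^2\varepsilon)$ by [GH19]. A characterization of the Gaussian law by the convergence of another series, that of the minimum mean square error at zero signal-to-noise ratio, is due to Zhang [Zh26]. Reading the growth of an asymptotic series from the singularities of its Borel transform is a classical method, see [Di73].

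Section 2 sets the framework, and Section 3 bounds the remainder in (WE) with explicit dependence on $n$. Section 4 deals with the growth of the coefficients, Section 5 with the calibration, and Section 6 with the lognormal case.

## 2 Nested simulation and weighted estimators

Let $(Z_k)_{k\ge1}$ be independent copies of $Z$, independent of $Y$. For $h=1/K$ we set
$$X_h=\frac1K\sum_{k=1}^KF(Y,Z_k),\qquad X_0=\mathbf E[F(Y,Z)|Y],\qquad Y_h=\mathbf 1_{\{X_h>a\}}.$$
Fix an integer $M\ge2$ and put $\mu=\log M$. Given integers $K_1,R\ge1$, let $K_j=K_1M^{j-1}$ and $h_j=1/K_j$.

The weights $\mathbf w_j=\prod_{l\le R,\,l\ne j}h_l/(h_l-h_j)$ are those of Lagrange extrapolation to $h=0$. They satisfy
$$\sum_j\mathbf w_j=1,\qquad\sum_j\mathbf w_jh_j^r=0\quad(0<r<R),\qquad\sum_j\mathbf w_jh_j^R=(-1)^{R-1}h_1\cdots h_R.\tag{4}$$
With $\pi_i=\prod_{l=1}^i(1-M^{-l})$, which decreases to a positive limit, they read
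$$\mathbf w_{R-i}=\frac{(-1)^iM^{-i(i+1)/2}}{\pi_i\,\pi_{R-1-i}},\qquad 0\le i<R.\tag{5}$$
As $in-\frac{i(i+1)}2=\frac{n(n-1)}2-\frac{(i-n)(i-n+1)}2$, we get, for every $n\ge0$,
$$\sum_j|\mathbf w_j|h_j^n\le C\,M^{n(n-1)/2}K_R^{-n}.\tag{6}$$
Throughout, $c,C>0$ may change from line to line. They never depend on $\varepsilon$, on the depth or on the order of an expansion.

The ML2R estimator is
$$\widetilde I=\sum_{j=1}^R\frac{\mathbf W_j}{N_j}\sum_{k=1}^{N_j}\Delta_j^{(k)},\qquad\mathbf W_j=\mathbf w_j+\dots+\mathbf w_R.$$
The $\Delta_j^{(k)}$ are independent copies of $\Delta_1=Y_{h_1}$ and $\Delta_j=Y_{h_j}-Y_{h_{j-1}}$. We also allow the antithetic version, in which $Y_{h_{j-1}}$ is averaged over $M$ disjoint blocks. The cost is $\sum_jN_jK_j$ and the bias is
$$B_R=\sum_j\mathbf w_j\mathbf E[Y_{h_j}]-\mathbf E[Y_0].$$

We call *additive model* the case $F(Y,Z)=Y+Z$, where $Y$ is standard Gaussian and $Z\not\equiv0$ is centered with moments of all orders. Then $\mathbf E[Y_h]=\mathbf E[\Phi(\bar Z_K-a)]$. Here $\bar Z_K$ is the empirical mean, and $\Phi,\varphi$ are the Gaussian distribution function and density.

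## 3 Useful results

Let $\zeta$ be centered with cumulants $\kappa_j$. Introduce the formal series $\psi(t)=\sum_{j\ge2}\kappa_jt^j/j!$ and the numbers $q_{r,k}=[t^{r+k}]\,\psi(t)^k/k!$, where $[t^n]$ extracts a coefficient. Then
$$\frac{\mathbf E[\bar\zeta_K^{\,n}]}{n!}=[t^n]\,e^{\psi(ht)/h}=\sum_{1\le k\le n/2}q_{n-k,k}\,h^{n-k},\qquad n\ge1.\tag{7}$$
By Taylor's formula, the coefficients of the expansion of $\mathbf E[u(\bar\zeta_K)]$ are $c_0(u)=u(0)$ and
$$c_r(u)=\sum_{k=1}^rq_{r,k}\,u^{(r+k)}(0).\tag{8}$$
This is the Bell polynomial formula of [GLP18, Lemma 3.1].

For $s\ge0$ we consider the condition
$$\forall j\ge1,\qquad\mathbf E|\zeta|^j\le A^j\,j!\,e^{s^2j^2/2}.\tag{$M_s$}$$
For $s=0$, it means that $\zeta$ has an exponential moment. It holds with $s>0$ for a centered lognormal variable with log-variance $s^2$. For $\gamma\ge0$ we write $\gamma^*=\max(\gamma,2\gamma-1)$.

**Lemma 3.1 (Remainder).** *Assume $(M_s)$. Let $n\ge1$ and let $u\in\mathcal C^{2n}(\mathbf R)$ satisfy $\|u^{(j)}\|_\infty\le Un^{\gamma j}$ for $j\le2n$. Then, for every $h=1/K$,*
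$$\Big|\mathbf E[u(\bar\zeta_K)]-\sum_{r<n}c_r(u)h^r\Big|\le U\,C^n\,n^{\gamma^*n}\,e^{s^2n^2/2}\,h^n,$$
*where $C$ depends only on $A$ and $s$.*

*Proof.* We expand a convolution power by the binomial formula, in the manner of Bergström [Be51]. Let $\theta$ be independent of $\zeta$, with density $2(1-\theta)$ on $[0,1]$, and set
$$Pu(x)=\mathbf E[u(x+h\zeta)]-u(x)=\tfrac{h^2}2\,\mathbf E[\zeta^2u''(x+h\theta\zeta)].$$
Then $\mathbf E[u(\bar\zeta_K)]=(I+P)^Ku(0)$, and
$$(I+P)^K=\sum_{k<n}\binom KkP^k+\sum_{j=0}^{K-n}\binom{K-1-j}{n-1}(I+P)^jP^n.$$
Since $I+P$ contracts the sup norm, the last sum contributes at most $\binom Kn\|P^nu\|_\infty\le UC^nn^{(2\gamma-1)n}h^n$.

For $1\le k<n$ we have $\binom KkP^ku(0)=\frac{h^k}{k!}\Pi(h)g_k(h)$, where
$$\Pi(h)=\prod_{l<k}(1-lh),\qquad g_k(h)=2^{-k}\,\mathbf E\Big[\zeta_1^2\cdots\zeta_k^2\,u^{(2k)}\Big(h\sum_{l\le k}\theta_l\zeta_l\Big)\Big].$$
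For $m\le n-k$, the multinomial formula and $(M_s)$ give
$$\frac{\|g_k^{(m)}\|_\infty}{m!}\le\|u^{(2k+m)}\|_\infty\sum_{m_1+\dots+m_k=m}\ \prod_l\frac{\mathbf E|\zeta|^{m_l+2}}{m_l!}\le UC^nn^{\gamma(2k+m)}e^{s^2n^2/2}.$$

Let $\Pi_{<i}$ be the part of $\Pi$ of degree less than $i$. At $h=1/K$,
$$|\Pi(h)-\Pi_{<i}(h)|\le2^k(kh)^i\,\mathbf 1_{\{i<k\}}.$$
Indeed, if $kh\le1$ we sum the omitted terms. If $kh>1$, then $\Pi(h)=0$ and we sum the retained ones.

We expand $g_k$ by Taylor's formula, with a remainder of order $n-k$. In its term of order $m$, we truncate $\Pi$ at $i=n-k-m$. This approximates $\binom KkP^ku(0)$ by a polynomial in $h$ of degree less than $n$, with an error at most
$$UC^ne^{s^2n^2/2}h^n\sum_{i+m=n-k,\ i<k}\frac{k^i}{k!}\,n^{\gamma(2k+m)}.$$
Now $k^i/k!\le e^{2n}n^{i-k}$, and
$$\gamma(2k+m)+i-k=\gamma n+(\gamma-1)(k-i)\le\gamma^*n.$$
It remains to sum over $k$. The resulting polynomial is $\sum_{r<n}c_r(u)h^r$, by uniqueness of asymptotic expansions. ∎

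For $\gamma>1$, there is a smooth $v:\mathbf R\to[0,1]$ which vanishes near $0$, equals $1$ outside $(-1,1)$, and satisfies $\|v^{(j)}\|_\infty\le C^jj^{\gamma j}$. All its coefficients (8) are zero. Hence, for $0<\delta\le1$ and $n\ge1$,
$$\mathbf P(|\bar\zeta_K|\ge\delta)\le\mathbf E[v(\bar\zeta_K/\delta)]\le(C/\delta^2)^n\,n^{\gamma^*n}e^{s^2n^2/2}h^n.\tag{9}$$

## 4 Growth of the coefficients

In this section we work in the additive model, and $\psi$ is the cumulant series of $Z$. Let $H_n$ be the Hermite polynomials, defined by $e^{at-t^2/2}=\sum_nH_n(a)t^n/n!$. Formula (8) becomes
$$c_r(a)=\sum_{k=1}^rq_{r,k}\,\Phi^{(r+k)}(-a)=\varphi(a)\sum_{k=1}^rq_{r,k}H_{r+k-1}(a).\tag{10}$$

### 4.1 All thresholds at once

**Proposition 4.1 (Growth (I): characterization of the Gaussian noise).** *One has $\limsup_r\|c_r\|_\infty^{1/r}<+\infty$ if and only if $Z$ is Gaussian.*

*Proof.* If $Z$ is Gaussian, then $c_r(a)=(\kappa_2/2)^r\,\Phi^{(2r)}(-a)/r!$, and $\|\Phi^{(2r)}\|_\infty\le C^rr!$.

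Conversely, assume $\|c_r\|_\infty\le C^r$. The polynomial $c_r/\varphi$ has degree less than $2r$ and is bounded by $C^r$ on $[-\sqrt r,\sqrt r]$. Outside this interval, comparison with the Chebyshev polynomial bounds it by $C^r(2|a|/\sqrt r)^{2r}\le(16C)^re^{a^2/4}$. Thus $|c_r(a)|\le C^re^{-a^2/4}$ on $\mathbf R$.

Cauchy's inequality gives $|H_j(a)|\le j!\,j^{-j/2}e^{\sqrt j|a|+j/2}$. By orthogonality, with $n=r+k$,
$$|q_{r,k}|=\frac1{(n-1)!}\Big|\int c_r(a)H_{n-1}(a)\,da\Big|\le C^nn^{-n/2}.$$
The case $k=1$ shows that $\psi$ is entire. Summing over $k$ in (7), with $h=1$, shows that $\mathbf E[e^{tZ}]=e^{\psi(t)}$ is entire of order at most $2$. By Hadamard's factorization theorem, $\psi$ is a polynomial of degree at most $2$. ∎

### 4.2 A single threshold

The supremum in Proposition 4.1 could be attained at thresholds which move with $r$. The next two results are about a fixed threshold. The first one assumes:

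**(P)** The series $\psi$ has a radius of convergence $\rho\in(0,\infty)$, and $\psi'$ extends meromorphically to a larger disc, with simple poles only.

This holds for the centered gamma, Laplace and logistic laws. It also holds for every non-Gaussian $Z$ such that $\mathbf E[e^{|Z|^{1+\eta}}]<\infty$ for some $\eta>0$, and so for every bounded $Z$. Indeed, the Laplace transform is then entire of finite order. It has a zero by the theorems of Hadamard and Marcinkiewicz, and $\rho$ is the smallest modulus of a zero.

**Proposition 4.2 (Growth (II): light tails).** *Assume (P). For every $a\in\mathbf R$, with at most one exception,*
$$\limsup_{r\to\infty}\Big(\frac{|c_r(a)|}{\sqrt{r!}}\Big)^{1/r}=\frac1\rho.$$

The exception does occur: if $Z$ is symmetric, then $c_r(0)=0$ for all $r\ge1$.

*Proof.* **Step 1: a Borel transform.** Set
$$\chi(t)=\psi(t)-at,\qquad f_k(t)=\frac{\chi(t)^k-\chi(-t)^k}{k!\,t},\qquad\mathcal Df=-(f/t)'.$$
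The function $f_k$ is even and vanishes at $0$ to order at least $2\lfloor k/2\rfloor$. So $\mathcal D^jf_k$ is holomorphic in $|t|<\rho$ when $j\le k/2$.

In the variable $\xi=t^2/2$ one has $\mathcal D^jf=t(-\partial_\xi)^j(f/t)$. Cauchy's inequality therefore gives
$$|\mathcal D^jf_k|\le C^kj!/k!,\qquad j\le k/2,\tag{11}$$
near any point $t\ne0$ to which both $\psi(t)$ and $\psi(-t)$ have been continued. Hence the series
$$G_p=\sum_{j\ge0}\mathcal D^jf_{2j+p},\qquad p=0,1,$$
define even holomorphic functions in $|t|<\rho$, the origin being covered by the maximum principle.

Let $u_n=\Phi^{(n)}(0)$. It vanishes for even $n\ge2$, and $u_{2l+1}=(-1)^l(2l-1)!!/\sqrt{2\pi}$. Expanding $\Phi^{(r+k)}(-a)$ in powers of $a$ turns (10) into
$$c_r(a)=\sum_{k\ge1}\frac{u_{r+k}}{k!}\,[t^{r+k}]\chi^k.$$
For odd $n>2j$ we also have $\mathcal D^jt^{n-1}=(u_n/u_{n-2j})\,t^{n-1-2j}$. Comparing the two formulas yields
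$$[t^{2l}]\,G_p=\frac{2\,c_{2l+1-p}(a)}{u_{2l+1}},\qquad l\ge1.$$
By Stirling's formula, the limsup in the statement equals $1/\rho'$, where $\rho'\ge\rho$ is the smaller of the radii of convergence of $G_0$ and $G_1$. We assume $\rho'>\rho$ and show that this determines $a$.

**Step 2: a contour identity.** For $\omega\in\mathbf C$,
$$\big(e^{\omega^2t^2/2}f/t\big)'=e^{\omega^2t^2/2}(\omega^2f-\mathcal Df).$$
Telescoping this relation and summing over $k$, we obtain
$$e^{\omega^2t^2/2}\Big(\frac{e^{\omega\chi(t)}-e^{\omega\chi(-t)}}t-G_0-\omega G_1\Big)=\partial_t\big(e^{\omega^2t^2/2}S\big),\tag{12}$$
where
$$S=\frac1t\sum_k\sum_{j<\lfloor k/2\rfloor}\omega^{k-2-2j}\,\mathcal D^jf_k.$$
Wherever (11) holds, the inequality $k!\ge(k-2-2j)!\,(2j)!$ gives $|S|\le Ce^{C|\omega|}$.

Let $t_0$ be a pole of $\psi'$ with $|t_0|=\rho$. Let $m_\pm$ be the residues at $\pm t_0$, with $m_-=0$ if $-t_0$ is regular. They are real and satisfy $m_+m_-\ge0$. Indeed, if $t_0\notin\mathbf R$, they are orders of vanishing of the Laplace transform, which is holomorphic in $|\Re t|<\rho$. If $t_0\in\mathbf R$, they are nonpositive because $\psi\ge0$ on $(-\rho,\rho)$.

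Near $t_0$ we use the coordinate $x=(t^2/t_0^2-1)/2$. Take $\eta>0$ small, and continue all the terms of (12) from the point $x=-\eta$ along the circle $|x|=\eta$, $0\le\arg x\le2\pi$. On the corresponding slit disc,
$$\chi(\pm t)=m_\pm\log x+l_\pm(x)\mp at,$$
where $l_\pm$ are holomorphic near $|x|\le\eta$ and do not depend on $a$.

Since $\rho'>\rho$, the terms $G_0$ and $G_1$ of (12) have zero integral on the circle. With $\tau=-\omega^2t_0^2$, we are left with
$$|\Lambda_+-\Lambda_-|\le Ce^{-\eta\Re\tau+C|\omega|},\qquad\Lambda_\pm=\int_{|x|=\eta}e^{-\tau x+\omega\chi(\pm t)}\frac{dx}{1+2x}.\tag{13}$$

**Step 3: asymptotics.** Let $\omega\to\infty$ on a non-real ray where $\Re\tau>0$ and $\Re(m_+\omega)>0$. Such rays form a nonempty open set, because the first condition is invariant under $\omega\mapsto-\omega$. The bound in (13) is then $O(e^{-c|\omega|^2})$.

If $m_-=0$, then $\Lambda_-=0$. If $m=m_\pm\ne0$, we collapse the circle onto the slit. Then $\Lambda_\pm$ is $e^{2\pi im\omega}-1$ times the integral of the same function over $[0,\eta]$, with $\arg x=0$.

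Rotate this segment to the direction of $m\omega/\tau$. On the connecting arc $\Re(\tau x)\ge c|\omega|^2$, so the error is $O(e^{-c|\omega|^2})$. With $x=m\omega y/\tau$, the rotated integral is
$$(m\omega/\tau)^{m\omega+1}\,e^{\omega(l_\pm(0)\mp at_0)}\int_0^{c|\omega|}e^{-m\omega(y-\log y)}A_\omega(y)\,dy.$$
As $\omega x=-my/t_0^2$, the amplitude satisfies $|A_\omega(y)|\le Ce^{Cy}$. It converges locally uniformly to an exponential function $A$. By Laplace's method, the last integral is equivalent to $e^{-m\omega}A(1)\sqrt{2\pi/(m\omega)}$. Consequently,
$$\log|\Lambda_\pm|=-m_\pm\,\Re\omega\,\log|\omega|+b(m_\pm)|\omega|+\Re\big(\omega(l_\pm(0)\mp at_0)\big)+O(\log|\omega|),$$
where the function $b$ depends only on the ray and on $t_0$.

Suppose that $z=l_+(0)-l_-(0)-2at_0$ is not zero, and choose the ray so that $\Re(\omega z)\ne0$. Whether or not $m_+=m_-$, one of $\Lambda_\pm$ is then negligible with respect to the other. Thus $|\Lambda_+-\Lambda_-|\ge e^{-C|\omega|\log|\omega|}$, which contradicts (13). Hence $z=0$, and this holds for at most one $a$. ∎

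**Proposition 4.3 (Growth (III): heavy tails).** *If $\mathbf E[e^{t|Z|}]=+\infty$ for every $t>0$, then (G) fails for almost every $a$.*

*Proof.* Otherwise, $|c_r|\le C^r$ for all $r$ on a bounded set of positive measure. By the inequalities of Remez and Bernstein, a polynomial of degree $d$ bounded by $1$ on such a set is bounded by $C^d$ on any fixed disc. We apply this to $c_r/\varphi$ and find that
$$p_r=-c_r'/\varphi=\sum_kq_{r,k}H_{r+k}$$
is bounded by $C^r$ on the unit disc. So $U(h,a)=1+\sum_{r\ge1}p_r(a)h^r$ and $\log U$ are holomorphic near $(0,0)$.

We now compute with formal series in $h$ whose coefficients are polynomials in $a$. Since $H_n=e^{-\partial_a^2/2}a^n$,
$$U=e^{-\partial_a^2/2}e^{\psi(ha)/h}=e^{\psi(ha)/h}\,V,\qquad V=\sum_{j\ge0}\frac{(-1/2)^j}{j!}\big(\partial_a+\psi'(ha)\big)^{2j}1.$$
The series containing only monomials $h^ra^n$ with $n\le r$ form an algebra. It is stable under $\partial_a$ and contains $\psi'(ha)$. Therefore it contains $V=1+O(h)$, and also $\log V$.

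It follows that the coefficient of $h^{n-1}a^n$ in $\log U$ is $\kappa_n/n!$. Hence $\psi$ has a positive radius of convergence, and so does $e^\psi=\sum_n\mathbf E[Z^n]t^n/n!$. Then $\mathbf E[\cosh(tZ)]<\infty$ for small $t$, a contradiction. ∎

## 5 Calibration of the weighted estimator

From now on, $\ell=\log(1/\varepsilon)$ and $\lambda=\mu+s^2$.

### 5.1 A sufficient depth

The upper bound covers models in which the law of the noise depends on the scenario. We assume:

**(H)** There is a function $Y'$ of $Y$ such that
$$F(Y,Z)-a=\sigma(Y)\big(\zeta(Y',Z)-\Theta(Y)\big),\qquad\sigma>0.$$
The variables $\zeta(y',Z)$ are centered and satisfy $(M_s)$ uniformly in $y'$. The functions $u_{y'}(x)=\mathbf P(\Theta(Y)<x\,|\,Y'=y')$ satisfy $|u_{y'}^{(j)}|\le A^jj^{\gamma j}$ on $\mathbf R$ for all $j\ge1$. If $\gamma>1$, this is required only on a fixed interval $[-\delta,\delta]$.

The additive model satisfies (H) with $\gamma=1/2$, uniformly in $a$, as soon as $Z$ satisfies $(M_s)$. The Black–Scholes model $F=Ye^{sZ-s^2/2}$, with $Y$ lognormal, $Z$ standard Gaussian and $a>0$, satisfies it for every $\gamma>1$.

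**Proposition 5.1.** *Assume (H) and fix $K_1$. For a large enough constant $C_0$, set*
$$R(\varepsilon)=\Big\lceil\frac1\mu\Big(\sqrt{2\lambda\ell}+\frac{\gamma^*}2\log\ell\Big)+C_0\Big\rceil,\qquad N_j=\big\lceil C_0\,\varepsilon^{-2}K_R^{1/4}K_j^{-3/4}\big\rceil.$$
*For small $\varepsilon$, the RMSE is at most $\varepsilon$ and*
$$\mathrm{Cost}\le C\,\varepsilon^{-2}\,\ell^{\gamma^*/4}\exp\big(\tfrac12\sqrt{2\lambda\ell}\big).$$

*Proof.* We have $\mathbf E[Y_h]=\mathbf E[u_{Y'}(\bar\zeta_K)]$, and we apply Lemma 3.1 conditionally on $Y'$. In the local case, we apply it to $u_{Y'}\cdot(1-v(\cdot/\delta))$ and bound the rest by (9). The remainder of order $n$ in (WE) is thus at most $C^nn^{\gamma^*n}e^{s^2n^2/2}h^n$. By (4) and (6),
$$|B_R|\le C^nn^{\gamma^*n}e^{\lambda n^2/2}K_R^{-n},\qquad1\le n\le R.$$
Take $n=\lceil\sqrt{2\ell/\lambda}\rceil\le R$. Then $K_R\ge cM^{C_0}n^{\gamma^*}e^{\lambda n}$, so that
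$$|B_R|\le(CM^{-C_0})^ne^{-\lambda n^2/2}\le\varepsilon/2.$$

Next, $\mathbf E|Y_h-Y_0|=\mathbf E|u_{Y'}(\bar\zeta_K)-u_{Y'}(0)|\le C\sqrt h$, whence $\mathrm{Var}(\Delta_j)\le CK_j^{-1/2}$. The $\mathbf W_j$ are bounded by (5). Therefore $\mathrm{Var}(\widetilde I)\le C\varepsilon^2/C_0\le\varepsilon^2/2$. The cost is at most $C\varepsilon^{-2}K_R^{1/2}+2K_R$, which is of the announced order. ∎

### 5.2 Necessity of the correction

Conversely, a bound on the bias forces a bound on the coefficients. This part holds in any model.

**Proposition 5.2.** *Assume (WE) at every order, and fix $K_1$ and $b\ge0$. Let*
$$R(\varepsilon)=\sqrt{2\ell/\mu}+\frac b\mu\log\ell+O(1)$$
*take every large integer value as $\varepsilon\to0$. If $B_{R(\varepsilon)}=O(\varepsilon)$, then $|c_r|\le C^rr^{2br}$ for all $r\ge1$.*

*Proof.* Inverting the relation between $R$ and $\ell$ gives $\ell=\mu R^2/2-2bR\log R+O(R)$. So $|B_R|\le C^RR^{2bR}M^{-R^2/2}$ for all $R$.

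Let $D_{J,r}$ be the divided difference of $h\mapsto\mathbf E[Y_h]$ at $h_J,\dots,h_{J+r}$. Newton's interpolation formula gives
$$B_{R+1}-B_R=(-1)^Rh_1\cdots h_R\,D_{1,R},$$
whence $|D_{1,R}|\le C^RR^{2bR}$.

The recursion defining divided differences implies $|D_{J+1,r}|\le|D_{J,r}|+h_J|D_{J,r+1}|$. Moreover, $D_{J,r}\to c_r$ as $J\to\infty$, by (WE). Iterating, we get
$$|c_r|\le\sum_{k\ge0}e_k\,|D_{1,r+k}|,\qquad e_k=\sum_{j_1<\dots<j_k}h_{j_1}\cdots h_{j_k}=\frac{h_1^kM^{-k(k-1)/2}}{\pi_k}.$$
We conclude with the inequality $(r+k)^{r+k}\le2^{r+k}r^rk^k$. ∎

The usual depth (1) is the ceiling of a continuous function of $\varepsilon$, and corresponds to $b=0$. So (G) is *necessary* for it to deliver an RMSE of order $\varepsilon$.

In the additive model under (P), at every threshold but at most one, Propositions 4.2 and 5.2 show that $\limsup_{\varepsilon\to0}\mathrm{RMSE}/\varepsilon=+\infty$ whenever $b<1/4$. By Proposition 5.1, the value $b=1/4$ is sufficient. It multiplies the cost (2) by $(\log(1/\varepsilon))^{1/8}$.

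## 6 Lognormal inner samples

We consider the additive model with $Z=e^{s\Gamma}-e^{s^2/2}$, where $\Gamma$ is standard Gaussian and $s>0$. We fix a compact interval $I$ of thresholds, with nonempty interior.

### 6.1 Weak error

We need two known facts, see [MR68] and [DDS08]. Their short proofs are included.

**Lemma 6.1.** *(a) For $n\ge2$, $\kappa_n\ge(1-e^{-s^2})^{n-1}e^{s^2n^2/2}$.*

*(b) As $x\to\infty$, uniformly in $K\ge1$,*
$$\mathbf P(\bar Z_K>x)\sim\frac{sK}{\sqrt{2\pi}\,\log(Kx)}\exp\Big(-\frac{\log^2(Kx)}{2s^2}\Big).$$

*Proof.* (a) We have $\mathbf E[e^{ns\Gamma}]=e^{ns^2/2}\sum_G(e^{s^2}-1)^{\#\text{edges of }G}$, where $G$ runs over the graphs on $n$ labelled vertices. By the exponential formula, $\kappa_n$ is the same sum over connected graphs. We keep those which contain a given spanning tree.

(b) Let $y=Kx\ge K$ and $\bar F(y)=\mathbf P(Z>y)$. The right-hand side is equivalent to $K\bar F(y)$, and $\bar F(y\pm y^{0.9})\sim\bar F(y)$.

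If $\sum_kZ_k>y$, then some $Z_k$ exceeds $y-y^{0.9}$, or two of them exceed $y^{0.8}$, or $\sum_kZ_k\mathbf 1_{\{Z_k\le y^{0.8}\}}>y^{0.9}$. The second event has probability at most $y^2\bar F(y^{0.8})^2$. The third has probability at most $e^{-cy^{0.1}}$, by Bernstein's inequality. Both bounds are $o(\bar F(y))$.

For the lower bound, apply the inequalities of Bonferroni and Chebyshev to the events $\{Z_k>y+y^{0.9},\ \sum_{l\ne k}Z_l>-y^{0.9}\}$. ∎

**Proposition 6.2 (Lower bound on the bias).** *Let $L=\log K_R$. As $L\to\infty$, uniformly in $K_1$ and $R$,*
$$\sup_{a\in I}|B_R(a)|\ge\exp\Big(-(1+o(1))\frac{L^2}{2\lambda}\Big).$$

*Proof.* Let $\nu=\sum_j\mathbf w_j\,\mathrm{Law}(\bar Z_{K_j})-\delta_0$. Its total variation is bounded by a constant, and $B_R(a)=\int\Phi(x-a)\,\nu(dx)$. Put $n=\lfloor L/\lambda\rfloor$. The constants below do not depend on $K_1$ or $R$.

**Step 1: reduction to test functions.** The functions $B_R$ are entire and uniformly bounded on each disc. The harmonic measure of $I$ in $\{|z|<r\}\setminus I$ tends to $1$ as $r\to\infty$, uniformly on $|z|\le2$. The two-constants theorem therefore gives, for every $\theta<1$,
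$$\sup_{|z|\le2}|B_R|\le C_\theta\,\sup_I|B_R|^\theta.$$
Since $-B_R'(z)/\varphi(z)=\int e^{zx-x^2/2}\,\nu(dx)$, Cauchy's inequalities yield
$$\Big|\int x^je^{-x^2/2}\,\nu(dx)\Big|\le C_\theta\,j!\,\sup_I|B_R|^\theta.$$
It is thus enough to find $g(x)=p(x)e^{-x^2/2}$, where $p$ is a polynomial of degree at most $L^{1.8}$ with coefficients in $[0,1]$, such that
$$\Big|\int g\,d\nu\Big|\ge\exp\Big(-\frac{L^2}{2\lambda}-o(L^2)\Big).\tag{14}$$

**Step 2: the case $R\le L/\lambda-L^{2/3}$.** Here the first coefficient which is not cancelled dominates. Take
$$p(x)=x^{R+1}\sum_{i\le n}\frac{x^{2i}}{2^ii!}.$$
Then $g(x)=x^{R+1}+O(x^{2n+2})$ at $0$. Cauchy's inequality on the strip $|\Im z|\le1$ gives $\|g^{(j)}\|_\infty\le e^{O(L\log L)}$ for $j\le2n$.

By (7) and (8), $\sum_{r<n}c_r(g)h^r=\mathbf E[\bar Z_K^{R+1}]$. This polynomial in $h$ has degree $R$, no constant term, and leading coefficient $\kappa_{R+1}$. By (6), $\sum_j|\mathbf w_j|h_j^n\le Ch_1^{n-R}\,h_1\cdots h_R$. So Lemma 3.1 with $\gamma=0$, together with (4), gives
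$$\Big|\int g\,d\nu\Big|\ge h_1\cdots h_R\Big(\kappa_{R+1}-h_1^{n-R}e^{s^2n^2/2+O(L\log L)}\Big).$$

We have $h_1\le e^{\mu R-L}$ and $L\ge\lambda n$. By Lemma 6.1(a), the ratio of the second term to the first is at most
$$\exp\big(-(\mu+s^2/2)(n-R)^2+O(L\log L)\big),$$
which tends to $0$. Hence $|\int g\,d\nu|\ge\exp(\lambda R^2/2-RL-O(L))$. This implies (14), since $\lambda R^2/2-RL\ge-L^2/(2\lambda)$.

**Step 3: the tail of $\nu$ when $R>L/\lambda-L^{2/3}$.** Here the bias comes from a single large inner sample, and we must check that the levels do not cancel. By (5) and Lemma 6.1(b), for $\sqrt L\le x\le L$ and uniformly in $0\le i<R$,
$$\mathbf w_{R-i}\,\mathbf P(\bar Z_{K_{R-i}}>x)\sim\frac{(-1)^i\,s\,e^{Q_x(i)}}{\sqrt{2\pi}\,\pi_i\,\pi_{R-1-i}\,(L-\mu i+\log x)},\tag{15}$$
where
$$Q_x(i)=-\frac{\mu i(i+1)}2+L-\mu i-\frac{(L-\mu i+\log x)^2}{2s^2}.$$
This is a parabola in $i$ with second derivative $-\alpha=-\mu\lambda/s^2$. Its vertex is
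$$i_x=\frac{L+\log x-3s^2/2}{\lambda},$$
and its maximum is $-L^2/(2\lambda)+O(L\log L)$.

When $x$ runs over $[L^{0.8},L^{0.9}]$, the vertex sweeps an interval of length $(\log L)/(10\lambda)$. We may therefore pick $x_0$ in this range such that $i_0=i_{x_0}$ is an integer and $|i_0-R|\ge c\log L$. Let $i_1=\min(i_0,R-1)$, and let $T(x)$ be the modulus of the left-hand side of (15) for $i=i_1$.

We claim that there is a fixed $\eta>0$ such that, for large $L$ and $x\in[(1-\eta)x_0,x_0]$,
$$c\,T(x)\le(-1)^{i_1}\nu\big((x,\infty)\big)\le\sum_j|\mathbf w_j|\,\mathbf P(\bar Z_{K_j}>x)\le C\,T(x).\tag{16}$$

If $i_0>R$, the ratio of the term $i=R-1-k$ to the term $i=R-1$ is $O(L^{-ck})$, and (16) follows.

If $i_0<R$, put $y=i_0-i_x=O(\eta)$. For fixed $k$, the ratio of the term $i_0+k$ to the term $i_0$ is $(-1)^ke^{-\alpha k^2/2-\alpha ky}+o(1)$. For all $k$, its modulus is at most $C(1+|k|)e^{-\alpha k^2/2-\alpha ky}$. The sum of these ratios is thus
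$$\sum_{k\in\mathbf Z}(-1)^ke^{-\alpha k^2/2-\alpha ky}+o(1).$$
At $y=0$ the series is positive, by Gauss's identity $\sum_k(-1)^kq^{k^2}=\prod_{m\ge1}\frac{1-q^m}{1+q^m}$. By continuity, (16) holds for small $\eta$.

In both cases $i_1=L/\lambda+O(L^{2/3})$. Hence, on the same interval,
$$\log T(x)=-\frac{L^2}{2\lambda}+O(L^{4/3}),\qquad\log K_{R-i_1}\sim\frac{s^2L}\lambda.\tag{17}$$

**Step 4: a test function for this tail.** Let $d=\lfloor x_0^2\rfloor$ and $g(x)=x^de^{-x^2/2}$. This function increases on $[0,x_1]$, where $x_1=\sqrt d$, and decreases afterwards. With $x_2=(1-\eta)x_0$, Fubini's theorem gives
$$\int g\,d\nu=\int g(x\wedge x_2)\,\nu(dx)+\int_{x_2}^{x_1}g'(x)\,\nu\big((x,\infty)\big)\,dx+\int_{x_1}^\infty g'(x)\,\nu\big((x,\infty)\big)\,dx.$$

In the second integral, the integrand has a constant sign by (16). We restrict it to $[x_1-2,x_1-1]$. Since $g(x_1-k)/g(x_1)\to e^{-k^2}$, its modulus is at least $c\,g(x_1)T(x_1-1)$.

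The third integral has modulus at most $Cg(x_1)T(x_1)$. This is negligible, because (15) and (17) give $T(x_1)/T(x_1-1)\le Ce^{-cL/x_1}\to0$.

For the first integral, let $\delta=e^{-\sqrt L}$. By (9) and (6),
$$\sum_j|\mathbf w_j|\,\mathbf P(|\bar Z_{K_j}|\ge\delta)\le\exp\Big(-\frac{L^2}{2\lambda}+O(L^{3/2})\Big).$$
The measure $\nu$ is carried by $[-e^{s^2/2},\infty)$, where $|g(x\wedge x_2)|\le g(x_2)\le e^{-cd}g(x_1)$. So the first integral has modulus at most
$$C\delta^d+g(x_1)\exp\Big(-\frac{L^2}{2\lambda}-cd+O(L^{3/2})\Big).$$
As $d\ge L^{1.6}-1$ and $g(x_1)\ge1$, this is also negligible, by (17).

We obtain $|\int g\,d\nu|\ge c\,T(x_1-1)$, and (14) follows from (17). ∎

### 6.2 Optimal cost

Let $\mathrm{Cost}^*(\varepsilon)$ be the least cost of an ML2R estimator with root $M$ whose RMSE is at most $\varepsilon$ at each threshold $a\in I$. The minimum is over all choices of $K_1,R,N_1,\dots,N_R$, with plain or antithetic levels.

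**Proposition 6.3.** *As $\varepsilon\to0$,*
$$\log\big(\varepsilon^2\,\mathrm{Cost}^*(\varepsilon)\big)\sim\tfrac12\sqrt{2(\log M+s^2)\log(1/\varepsilon)}.$$

*Proof.* The upper bound is Proposition 5.1, whose constants are uniform in $a$.

Conversely, an admissible estimator satisfies $\sup_I|B_R|\le\varepsilon$. For a given pair $(K_1,R)$ this supremum is positive. Indeed, $\nu$ has an atom at $0$, so the entire function $B_R$ is not identically zero. Hence $L\to\infty$ as $\varepsilon\to0$, and Proposition 6.2 gives
$$\log K_R\ge(1-o(1))\sqrt{2\lambda\ell}.$$

Fix $a\in I$ and suppose $R\ge2$. In the plain version, $|\Delta_R|=1$ when $a-Y$ lies strictly between the fine and the coarse empirical means. In the antithetic version, $|\Delta_R|\ge1/M$ when it lies strictly between two block means. By the Central Limit Theorem, each event has probability at least $cK_R^{-1/2}$. Since $\mathbf E[\Delta_R]=O(1/K_R)$, we get $\mathrm{Var}(\Delta_R)\ge cK_R^{-1/2}$. This also holds for $R=1$, where the variance has a positive limit.

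Finally, $\mathbf W_R=\mathbf w_R\ge1$ by (5), so that $\mathrm{Var}(\Delta_R)/N_R\le\varepsilon^2$. The cost is therefore at least $N_RK_R\ge c\,\varepsilon^{-2}K_R^{1/2}$, which proves (3). ∎
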